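# Provable Quality-of-Service near Capacity for a Distributed Algorithm in Multihop SINR Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed algorithm for power control, routing and scheduling in multihop networks with i.i.d. arrivals and i.i.d. channel gains. In each slot it compares one random action with a stored list of $J$ actions, using exact network-wide sums. It stabilizes all arrival rates strictly inside a region $\Lambda_J$. This is the whole capacity region when the channel has finitely many states and $J$ is large enough, and otherwise it tends to the capacity region as $J$ grows. The long-run fraction of a session's traffic delayed by more than $d$ slots is $O(d^{-1/2})$, with a constant that stays bounded as the load approaches the boundary of $\Lambda_J$. Under a single-bottleneck condition we also determine, to within $o(1/D)$, the largest load at which any centralized policy can meet mean delay targets of order $D$. With suitable parameters and a long enough list, the algorithm attains this load. We prove the condition for every traffic pattern under Rayleigh fading, and for almost every pattern under fixed gains.

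## I. Introduction and Literature Review

In every slot, a multihop wireless network must decide which links transmit, at what power, and whose traffic they carry. A good controller keeps the queues stable for as many arrival rates as possible. It also gives each user the Quality-of-Service (QoS) it needs, and works without a node that sees the whole network. This paper studies how far these goals conflict near the boundary of the capacity region $\Lambda$.

Backpressure stabilizes the interior of $\Lambda$ [2], [3], but it solves a global optimization problem in each slot. The pick-and-compare method of [4] replaces that problem by a comparison between a random action and the previous one. It was extended to power control under the SINR model in [5], and its behaviour on time-varying channels was studied in [6]. For single-hop traffic and fixed gains, [7] approaches the full region without message passing.

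Our starting point is the algorithm of Ashok Krishnan and Sharma [1], which favours QoS flows in a fraction $\sigma$ of the slots. Their main theorem asserts stability in $\rho\Lambda$ for
$$\rho<1-(\alpha_1+(1-\alpha_1)\alpha_2)-2\sqrt{\beta_2/\beta_1},$$
where $\beta_2\ge\sigma$ and $\beta_1$ is exponentially small in the number of nodes. The bound is therefore void unless QoS is favoured exponentially rarely. The evidence for mean delay and deadline performance in [1] comes from simulation. The same authors later obtained throughput optimality [8] and a diffusion approximation [9], for fixed routes and powers under interference-set constraints. Other delay guarantees rely on admission control [10], on discarding late packets [11], or on reserved slices and periodic schedules [12].

Sharp delay results are available in heavy traffic. Optimal policies under a single bottleneck are given in [13]–[16]; see [17] for recent work on the generalized switch. For input-queued switches, pick-and-compare has the same heavy-traffic behaviour as MaxWeight [18]. The results in [13]–[16] concern centralized policies and polyhedral capacity regions, and they assume a unique dual solution. Continuous powers or fading can make the region curved, and with dynamic routing the dual solution is typically not unique.

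We prove the following for i.i.d. channels and arrivals, divisible traffic and long-run averages.

1. **Stability and deadlines (Theorem 1).** Every $\rho<1$ is admissible, together with a deadline guarantee that does not deteriorate as $\rho\to1$. The region covered is $\rho\Lambda$ for finite-state channels, and in general the region $\rho\Lambda_J$ supported by lists of $J$ actions.
2. **Mean delays (Theorems 2 and 3).** Assume a single bottleneck, and give session $k$ the mean delay target $D\,D_k$. As $D\to\infty$, the largest feasible load is
$$\rho^*=1-\frac{\nu}{2D\sum_k\pi_kD_k}+o(1/D).$$
Here $\pi_k$ is the share of the bottleneck used by session $k$, and $\nu$ is an explicit variance. The same formula holds for the best centralized policy and, with a long enough list, for our algorithm.

We know of no earlier proof of either guarantee in this model. The second result answers, to first order, the two questions that close [1]: how much QoS can be demanded, and how much is lost by distributing the control.

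Several tools are borrowed. Scheduling on virtual quantities follows [19], and their concentration near Lagrange multipliers was studied in [20]. Last-in-first-out (LIFO) service under backpressure was analysed in [21]. We also use Kingman's bound [22] and the standard inequality for projected gradient steps [23].

Section II gives the model and Section III the algorithm. Section IV contains the analysis, and Section V compares the results with [1].

## II. System Model

The network is a directed graph on $N$ nodes, and time is slotted. Traffic with destination $c$ is *flow* $c$. Every node has a path to every destination. Node $i\ne c$ keeps a queue $k=(i,c)$ for flow $c$, and there are $n$ queues in all.

The arrival vectors $A(t)\in\mathbb R^n_+$ are i.i.d., with mean $\lambda$ and all moments finite. The support $S$ of $\lambda$ is the set of *sessions*, and $\lambda_{\min}=\min_{k\in S}\lambda_k$. Traffic is divisible and is never discarded. The network starts empty. The arrivals $A(t)$ may be sent in slot $t$, and $q(t)$ is the backlog just before they join.

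An *action* $a$ is a set of node-disjoint links with a power $p_{ij}\in[0,p_{\max}]$ for each. The gain matrices $\gamma(t)$ are i.i.d., have finite mean and are independent of the arrivals. The link rates are
$$r_{ij}(a,\gamma)=\log_2\Big(1+\frac{p_{ij}\gamma_{ij}}{\mathcal N_j+\sum_{i'\ne i}\sum_{j'}p_{i'j'}\gamma_{i'j}}\Big),\qquad \mathcal N_j>0. \tag{1}$$
The formula printed in [1] has $\gamma_{i'j'}$ in place of the cross gain $\gamma_{i'j}$. Only Lemmas 1(c) and 6(b) use the form (1). Everything else needs only continuity in the powers and finite moments of $r_*=\max_a\sum r_{ij}$.

We fix $\tau\in(0,1)$ such that each link, used alone at full power, has rate at least $\tau$ with probability at least $2N\tau$. Any small $\tau$ works if no link is always dead.

For $x\in\mathbb R_+^n$, with the convention $x_c^c=0$, put
$$\Delta_{ij}(x)=\max_c\,(x_i^c-x_j^c)^+,\qquad W(x,a,\gamma)=\sum_{ij}\Delta_{ij}(x)\,r_{ij}(a,\gamma).$$
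This is the largest value of $x\cdot\mu$ over the net service vectors $\mu$ (outflow minus inflow) that action $a$ allows. For a list $\mathcal C$ of actions, let
$$H(x,\gamma)=\max_aW(x,a,\gamma),\qquad h(x)=\mathbb EH(x,\gamma),\qquad h_{\mathcal C}(x)=\mathbb E\max_{a\in\mathcal C}W(x,a,\gamma).$$
Following a path to each destination shows that $h(x)$ is at least a constant multiple of $|x|$.

The capacity region of [3], in dual form, is
$$\Lambda=\{\lambda\ge0:\ x\cdot\lambda\le h(x)\text{ for all }x\ge0\}.$$
Let $\Lambda_J$ be the set of $\lambda\ge 0$ for which some list $\mathcal C$ of length $J$ satisfies $x\cdot\lambda\le h_{\mathcal C}(x)$ for all $x\ge0$. Let $\alpha_J$ be the least $\alpha\ge0$ with $(1-\alpha)\Lambda\subseteq\Lambda_J$. In the rest of the paper $\alpha_J$ always has this meaning.

For a process $Z$, write $\bar Z=\limsup_T T^{-1}\sum_{t<T}\mathbb EZ(t)$. As in [1], the network is *stable* if every $\bar q_k$ is finite. We use two QoS measures.

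- The *mean delay* of session $k$ is $\bar D_k=\bar Q_k/\lambda_k$, where $Q_k(t)$ is the amount of its traffic anywhere in the network.
- The *late fraction* $\mathrm{late}_k(d)$ is the upper limit of $(\lambda_kT)^{-1}$ times the expected amount of its traffic that arrives before slot $T$ and has end-to-end delay above $d$.

The deadline guarantee of [1], with deadline $d$ and ratio $r$, is $\mathrm{late}_k(d)\le r$.

## III. A Distributed Scheme with QoS Guarantees

The parameters are the list length $J$, an accuracy parameter $M$, and weights $v_k>0$ for $k\in S$. We set $v_k=0$ off $S$, and $v_{\min}=\min_{k\in S}v_k$. Each queue holds a *price* $x_k$, and the price vector lies in
$$\mathcal X=\{x:\ 0\le x_k\le1/v_{\min}\text{ for all }k,\ \ v\cdot x=1\}.$$
Scheduling depends on prices and not on backlogs. The weights determine where the unavoidable backlog is stored.

As in [1], receivers measure the rates of a candidate action from pilots, and control signalling is not charged airtime. We assume that network-wide sums are exact, for instance computed on a spanning tree.

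A *random action* is formed by a handshake. Each node becomes a transmitter with probability $1/2$. It then requests a random out-neighbour or nobody, and draws a uniform power. A node that is not a transmitter accepts one of the requests it receives. Every set of disjoint links then has positive probability.

Two further devices are used.

*Flush slots.* Fix a shortest-path tree towards each destination. In a flush slot one queue $(i,c)$ is drawn uniformly, and node $i$ transmits alone, at full power, to its parent. If the rate is at least $\tau$, it offers flow $c$ the amount $\tau^{j}$, where $j$ is the hop distance from $i$ to $c$.

*Service order.* Each queue consists of two LIFO stacks. Traffic received from other nodes enters the *transit* stack, which is served first. Exogenous arrivals enter the *own* stack. A queue sends the smaller of its content and the amount offered.

**Algorithm 1: Distributed control.** Start with any $x\in\mathcal X$, a random list $\mathcal C$, and $\hat\psi=1$. Epoch $m=1,2,\dots$ has $m$ slots and runs as follows.

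1. Set $K=M^3/\hat\psi$ and $\theta=\min(\hat\psi/M,1/2)$. Draw a challenger list $\mathcal C'$ of $J$ independent random actions. Start one trial price vector in $\mathcal X$ for each of $\mathcal C$ and $\mathcal C'$.
2. In each slot, draw and broadcast $\chi\in\{0,1\}$, with $\mathbb P(\chi=1)=\theta$.
   - If $\chi=0$, draw a random action $a'$. Apply Algorithm 2 to $(x,\mathcal C\cup\{a'\},K)$ and transmit the amounts offered.
   - If $\chi=1$, perform a flush, and update $x$ by step 3 of Algorithm 2 with $\mu=0$.
   - In both cases, apply Algorithm 2 to each trial vector, with its own list and with scale $\sqrt m$. No data is moved by these trial runs.
3. The *score* of a list is $-m^{-1}\sum x\cdot g$, summed along its trial run. Replace $\mathcal C$ by $\mathcal C'$ if the score of $\mathcal C'$ is larger by more than $2m^{-1/4}$.
4. Set $\hat\psi$ to the larger of $1/m$ and the score of the list retained.

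**Algorithm 2: Price step for $(x,\mathcal B,K)$.**

1. Compute $W(x,a,\gamma(t))$ for each $a\in\mathcal B$, using pilots and one sum. Choose a maximizer.
2. On each link $ij$ of the maximizer, offer $\min(r_{ij},K\Delta_{ij}(x))$ to a flow attaining $\Delta_{ij}(x)$. Let $\mu$ be the resulting net service vector.
3. Put $g=A(t)-\mu$. Replace $x$ by the Euclidean projection of $x+g/K$ on $\{x\ge0:\ v\cdot x=1\}$.

The projection has the form $(x+g/K-zv)^+$, where the scalar $z$ depends only on the coordinates in $S$. A slot therefore needs $2J+1$ pilot patterns and the aggregation of $O(J+|S|)$ numbers. No node needs the gain matrix or the channel law.

## IV. Performance Analysis

Constants $C,C_1,C_2,M_0$ may depend on the network, the channel law, $S$, $v$, $\tau$ and bounds on the arrival moments. They do not depend on $M$, $J$ or the load. The history before slot $t$ is $\mathcal F_t$.

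Since $|g|\le|A|+2r_*$, the increments below have bounded conditional moments of every order. By the Burkholder and Doob inequalities, a martingale with such increments has oscillation $O(\sqrt u)$ over $u$ slots, in every $L^p$. We call this the *martingale bound*.

### A. Lists and prices

**Lemma 1.**

*(a) If $\gamma(t)$ takes at most $B$ values, then $\Lambda_{B(n+1)}=\Lambda$.*

*(b) Suppose a policy stabilizes $\lambda$ while choosing each action among $B$ candidates fixed before the current gains are seen. Then $\lambda\in\Lambda_{B(n+1)}$.*

*(c) For any channel law, $\alpha_J=O(J^{-2/N})$.*

*Proof.* In (a), for $\lambda\in\Lambda$, and in (b), we have
$$x\cdot\lambda\le\max_{|\mathcal B|=B}h_{\mathcal B}(x)\qquad\text{for all }x\ge0.$$
For (a), list one maximizer per channel value. For (b), $\mathbb E[x\cdot q(t)]$ would otherwise grow linearly.

The right side is the maximum of $x\cdot w$ over the bounded set of mean net service vectors $w$ obtainable from a single list of length $B$. By separation, $\lambda$ is dominated by a point in the closed convex hull of this set. By Carathéodory's theorem, that point is a limit of mixtures of $n+1$ such vectors. Each mixture $w$ satisfies $x\cdot w\le h_{\mathcal C}(x)$, where $\mathcal C$ is the union of the $n+1$ lists. A convergent subsequence of these unions proves (a) and (b).

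For (c), the rates (1) are Lipschitz in the powers, with an integrable constant. A power grid of mesh $\delta$ contains $O(\delta^{-N/2})$ actions, and it satisfies $h_{\mathcal C}(x)\ge h(x)-C\delta|x|\ge(1-C\delta)h(x)$. ∎

**Lemma 2.** *Let a price step take $x\in\mathcal X$ to $x'$, and put $\zeta=x\cdot g+|g|^2/(2K)$. Then $x'\in\mathcal X$, and $x'=x+g/K$ off $S$. For every $y\in\mathcal X$,*
$$\tfrac K2\big(|x'-y|^2-|x-y|^2\big)\le\zeta-y\cdot g, \tag{2}$$
$$g\le\zeta v+K(x'-x)-\tfrac K2\big(|x'|^2-|x|^2\big)v. \tag{3}$$
*These statements also hold for the update with $\mu=0$. In a full step,*
$$x\cdot\mu\ge\max_{a\in\mathcal B}W(x,a,\gamma)-r_*^2/(4K). \tag{4}$$

*Proof.* Each node lies on at most one active link. The cap $K\Delta_{ij}$ therefore keeps the affected coordinates of $x-\mu/K$ between $x_j^c$ and $x_i^c$. So, off $S$, the coordinates of $x+g/K$ lie in $[0,1/v_{\min}]$, and the projection leaves them unchanged. On $S$ the constraint gives $x'_k\le1/v_k$. Hence $x'\in\mathcal X$.

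Inequality (2) holds because projections do not increase distances. For (3), write $x'=x+g/K-zv+u$, with $u\ge0$ and $u\cdot x'=0$. Taking the inner product with $x'$ gives
$$Kz=x\cdot g+(x'-x)\cdot g-\tfrac K2|x'-x|^2-\tfrac K2(|x'|^2-|x|^2)\le\zeta-\tfrac K2(|x'|^2-|x|^2).$$
Since $g\le K(x'-x)+Kzv$, (3) follows. Finally, (4) follows from $\Delta(r-K\Delta)^+\le r^2/(4K)$. ∎

Define the *margin* of a list, and the best margin, by
$$\psi(\mathcal C)=\min_{x\in\mathcal X}\,[h_{\mathcal C}(x)-x\cdot\lambda],\qquad\psi_J=\max_{|\mathcal C|=J}\psi(\mathcal C)\le C.$$
From now on $\lambda\in\rho\Lambda_J$ with $\rho<1$. Some list then has $h_{\mathcal C}(x)\ge x\cdot\lambda/\rho$, so
$$\psi_J\ge(1-\rho)\lambda_{\min}/C. \tag{5}$$
Call an epoch *good* if, at its start, $\psi(\mathcal C)\ge(1-M^{-3})\psi_J$ and $\psi_J/2\le\hat\psi\le2\psi_J$.

**Lemma 3.** *For every $p$, epoch $m$ is good with probability $1-O(m^{-p})$. The implied constant may depend on all parameters.*

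*Proof.* Consider a trial run with list $\mathcal C$ in epoch $l$. By (4),
$$\mathbb E[-x\cdot g\mid\mathcal F_t]\ge\psi(\mathcal C)-C/\sqrt l.$$
If $y$ attains the minimum in $\psi(\mathcal C)$, summing (2) gives
$$-\sum x\cdot g\le\sum\Big(\max_{a\in\mathcal C}W(y,a,\gamma)-y\cdot A\Big)+\sum\frac{|g|^2}{2\sqrt l}+C\sqrt l.$$
The first sum on the right has i.i.d. terms of mean $\psi(\mathcal C)$. By the martingale bound, the score is within $O(l^{-1/2})$ of $\psi(\mathcal C)$ in every $L^p$.

Thus, except with probability $O(m^{-p})$, every score in every epoch $l\in[m/2,m)$ is accurate to within $l^{-1/4}$. On this event the margin of the retained list never decreases during these epochs.

Fix $\delta>0$. The margin is continuous in the list, so each challenger has margin at least $\psi_J-\delta$ with a fixed positive probability. Except with exponentially small probability, this happens in some epoch $l\in[m/2,m)$. The retained list then has margin at least $\psi_J-\delta-4l^{-1/4}$. Taking $\delta$ small completes the proof. ∎

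### B. Stability and deadlines

Let $M\ge M_0$, with $M_0$ large. In a good epoch, $K\ge1$, and $K$ and $\theta$ are within a factor of two of $M^3/\psi_J$ and $\psi_J/M$. Below, $x,\mu,g,\zeta$ refer to the main run. We write $\mu'$ for the net service offered by flushes.

Put
$$\tilde h(x)=\mathbb E\max_{a\in\mathcal C\cup\{a'\}}W(x,a,\gamma),\qquad\phi(x)=(1-\theta)\tilde h(x)-x\cdot\lambda.$$
By (4), and since $\tilde h\ge h_{\mathcal C}$,
$$\mathbb E[\zeta(t)\mid\mathcal F_t]\le-\phi(x(t))+C/K\le-(1-C/M)\psi_J\le-\psi_J/2. \tag{6}$$
A queue at depth $j$ has mean net service at least $(2N\tau^{j+1}-N\tau^{j+1})/n$ in a flush slot. Hence
$$\mathbb E[\mu'_k(t)\mid\mathcal F_t]\ge2\eta,\qquad\eta:=\theta\tau^N/(2n). \tag{7}$$
Let $G_k(s,t)=\sum_{u=s}^{t-1}(A_k-\mu_k-\mu_k')(u)$. Within an epoch, summing (3) gives
$$G_k(s,t)\le\sum_{u=s}^{t-1}(v_k\zeta-\mu_k')(u)+C_1K|x(t)-x(s)|. \tag{8}$$

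We need notation for averages inside an epoch. Condition on the start of a good epoch of length $m$, and average $\mathbb EZ(t)$ over its slots. Take the supremum over the starting data, and then the upper limit as $m\to\infty$. Call the result $\langle Z\rangle$. With $s\le t$ ranging over the current epoch, define
$$L[\xi](t)=\max_s\sum_{u=s}^{t-1}\xi(u),\qquad R(t)=\max_s\big[C_1K|x(t)-x(s)|-\eta(t-s)\big].$$
Since $L(t+1)^2\le(L(t)+\xi(t))^2$, summation gives Kingman's bound:
$$\mathbb E[\xi(t)\mid\mathcal F_t]\le-\beta\quad\Longrightarrow\quad\langle L[\xi]\rangle\le\langle\xi^2\rangle/(2\beta). \tag{9}$$

**Lemma 4.** *Let $q_k^{\rm tr}$ be the height of the transit stack of queue $k$. Then*
$$\bar q_k\le v_k\langle L[\zeta]\rangle+\langle R\rangle+C,\qquad \bar q^{\rm tr}_k\le\langle R\rangle+C/\lambda_{\min}.$$

*Proof.* Amounts moved never exceed amounts offered, and no node sends and receives in the same slot. So
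$$q_k(t+1)\le\big(q_k(t)+G_k(t,t+1)\big)^+, \tag{10}$$
and $q_k^{\rm tr}$ obeys the same inequality with $A_k(t)$ removed. In particular $q_k(t)\le\max_{s\le t}G_k(s,t)$.

We first show that remote values of $s$ do not matter. In this step implied constants may depend on all parameters. Let $\eta_0>0$ be a lower bound for $\eta$ in good epochs. Let $\mathcal M$ be the martingale part of the sum in (8), taken over slots of good epochs. Let $\Xi$ be the sum of $|A|+r_*+2\eta_0$ over all slots of bad epochs. Lemma 3 gives $\mathbb E\Xi<\infty$.

An interval of length $u$ meets at most $2+\sqrt{2u}$ epochs. By (6)–(8),
$$G_k(t-u,t)\le\Xi+O(\sqrt u)-2\eta_0u+\mathcal M(t)-\mathcal M(t-u).$$
The martingale bound in $L^6$ gives $\mathbb E(\mathcal M(t)-\mathcal M(t-u)-\eta_0u)^+=O(u^{-2})$. So, for large $T$,
$$\mathbb E\Big[\max_{u\ge T}G_k(t-u,t)\Big]^+\le\mathbb E(\Xi-\eta_0T/2)^++O(1/T).$$
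This tends to zero as $T\to\infty$, uniformly in $t$. For fixed $T$, the bad epochs and the first $T$ slots of each epoch contribute nothing to the time average of the terms with $u<T$. We may therefore assume that $s$ and $t$ lie in the same good epoch.

There, (8) gives
$$G_k(s,t)\le v_k\sum_{u=s}^{t-1}\zeta(u)+L[\eta-\mu_k'](t)+R(t).$$
The increments $\eta-\mu'_k$ have conditional mean at most $-\eta$ and second moment at most $C\theta$. By (9), $\langle L[\eta-\mu_k']\rangle\le C$, which proves the first bound.

For the transit stack, $v_k\zeta$ is replaced by $v_k\zeta-A_k$. This vanishes off $S$. On $S$, (9) gives $\langle L[v_k\zeta-A_k]\rangle\le C/\lambda_k$. ∎

The next lemma is the source of the load-independent deadline bound. Although the scale $K$ is unbounded near capacity, the rescaled prices $Kx$ move at most diffusively.

**Lemma 5.** *For an integer $d\ge1$, let $\Omega_k(t)=\max_{t-d\le s\le s'\le t}G_k(s,s')$. Then $\bar\Omega_k\le C\sqrt d$.*

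*Proof.* Windows that meet a bad epoch or an epoch boundary contribute nothing to the time average. In a good epoch, any $\mathcal F_u$-measurable $y\in\mathcal X$ satisfies $\mathbb E[y\cdot g(u)\mid\mathcal F_u]\ge-\phi(y)$. With (2) and (6), this gives
$$\mathbb E\big[K^2|x(u+1)-y|^2-K^2|x(u)-y|^2\,\big|\,\mathcal F_u\big]\le2K\big(\phi(y)-\phi(x(u))\big)+C. \tag{11}$$
Put $\Gamma(u)=2K(\phi(x(u))-\min_{\mathcal X}\phi)+C$, with $C$ as in (11). Taking $y$ to minimize $\phi$ and summing (11) over the epoch shows that $\langle\Gamma\rangle\le 2C$.

Now take $y=x(t-d)$ and $\Gamma=\Gamma(t-d)$. By (11), the process
$$K^2|x(u)-y|^2+\Gamma\,(t-u),\qquad t-d\le u\le t,$$
is a nonnegative supermartingale that starts at $\Gamma d$. Given $\mathcal F_{t-d}$, the variable $\max_uK|x(u)-y|$ therefore exceeds $b$ with probability at most $\Gamma d/b^2$. Its conditional mean is at most $2\sqrt{\Gamma d}$.

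By Jensen's inequality, the last term of (8) contributes at most $C\sqrt d$ to $\bar\Omega_k$. The summands in (8) have nonpositive conditional mean, so by the martingale bound they also contribute at most $C\sqrt d$. ∎

**Theorem 1.** *Let $M\ge M_0$, $J\ge1$, $\rho<1$ and $\lambda\in\rho\Lambda_J$. Then Algorithm 1 stabilizes the network. Moreover,*
$$\sum_k\bar q_k\le\frac{CM^3}{(1-\rho)\lambda_{\min}},\qquad \mathrm{late}_k(d)\le\frac{C}{\lambda_k\sqrt d}$$
*for all $k\in S$ and all integers $d\ge1$. The constant $C$ does not depend on $\rho$, $M$ or $J$. If the channel takes at most $B$ values and $J\ge B(n+1)$, then $\Lambda_J=\Lambda$.*

*Proof.* By (6) and (9), $\langle L[\zeta]\rangle\le C/\psi_J$. Also $R\le CK\le CM^3/\psi_J$. The backlog bound follows from Lemma 4 and (5). The last sentence is Lemma 1(a).

For the deadline bound, call traffic *recent* at time $t$ if it entered its present stack during the preceding $d$ slots. In a LIFO stack of height $l(\cdot)$, the recent amount is $l(t)-\min_{t-d\le s\le t}l(s)$.

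By (10), neither $q_k$ nor $q^{\rm tr}_k$ can rise by more than $\Omega_k(t)$ between two times in $[t-d,t]$. So the transit stack holds at most $\Omega_k(t)$ of recent traffic. The own stack has height $q_k-q_k^{\rm tr}$, so its recent amount is at most
$$\Omega_k(t)+\max_{t-d\le s\le t}\big[q^{\rm tr}_k(s)-q^{\rm tr}_k(t)\big]\le2\Omega_k(t)+q_k^{\rm tr}(t-d)-q_k^{\rm tr}(t).$$
The last difference has nonpositive partial sums over $t$, since the network starts empty. By Lemma 5, the time-average amount of recent traffic in the whole network is at most $C\sqrt d$.

A unit of traffic with delay above $d$ is recent at each of its first $d$ times in the network, whatever route it takes. Hence $\lambda_k\,\mathrm{late}_k(d)\,d\le C\sqrt d$. ∎

### C. Mean delays

Fix a boundary point $\lambda^*$ of $\Lambda$ with support $S$, in the sense that
$$\max\{x\cdot\lambda^*:\ x\ge0,\ h(x)\le1\}=1.$$
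Call the maximizers *bottleneck prices*. At load $\rho=1-\epsilon$, the arrivals have mean $\rho\lambda^*$. We assume that their moments are bounded uniformly in $\rho$, and that their covariance converges as $\epsilon\to0$. Poisson arrivals are an example. Constants may now also depend on $\lambda^*$.

We say that $\lambda^*$ has a *single bottleneck* if any two bottleneck prices $y,y'$ agree on $S$ and satisfy $H(y,\gamma)=H(y',\gamma)$ almost surely. They need not agree at relays. In that case, fix a bottleneck price $y^*$ and define
$$\pi_k=y_k^*\lambda_k^*,\qquad\nu=\lim_{\epsilon\to0}\operatorname{Var}(y^*\cdot A)+\operatorname{Var}H(y^*,\gamma).$$
The shares $\pi_k$ sum to one.

**Lemma 6.**

*(a) If the gains are fixed, then for each $S$ almost every direction in $\mathbb R_+^S$ has a single bottleneck. The same holds for any channel law if $S$ contains every queue.*

*(b) If the law of $(\gamma_{ij})_{i\ne j}$ has the whole nonnegative orthant as its support, then every $\lambda^*$ has a single bottleneck. This covers independent Rayleigh fading with arbitrary positive means.*

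*Proof.* (a) The restriction of a bottleneck price to $S$ is a subgradient, at $\lambda^*$, of the convex homogeneous function $\lambda\mapsto\max\{x\cdot\lambda:x\ge0,\ h(x)\le1\}$. It is therefore unique in almost every direction. If the gains are fixed, $H(y,\gamma)=h(y)=1$. If $S$ contains every queue, $y$ itself is unique.

(b) Let $w=\Delta(y)$ and $w'=\Delta(y')$. Put $\Phi(w,\gamma)=\max_a\sum_ew_er_e(a,\gamma)$. Then
$$2=(y+y')\cdot\lambda^*\le h(y+y')\le\mathbb E\Phi(w+w',\gamma)\le\mathbb E\Phi(w,\gamma)+\mathbb E\Phi(w',\gamma)=2.$$
So $\Phi(w+w',\gamma)=\Phi(w,\gamma)+\Phi(w',\gamma)$ almost surely. By continuity this holds for every $\gamma\ge0$.

Call a link $e$ *live* if $w_e+w'_e>0$. Suppose two live links $e,f$ share a node, and set all other gains to zero. Then $\Phi(w,\gamma)=\max(w_e\varrho_e,w_f\varrho_f)$, where the full-power rates $\varrho_e,\varrho_f\ge0$ are arbitrary. Additivity for all such rates forces $w_ew_f'=w_fw_e'$. Thus the ratio $w_e:w'_e$ is constant on each connected component of live links.

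Now let $e=(i,j)$ and $f=(i',j')$ lie in different components. Then neither $(i',j)$ nor $(i,j')$ is a live link. Give these two pairs the gain $b$, and set all remaining gains except $\gamma_e,\gamma_f$ to zero. If $p_e\le b^{-1/2}$, then $r_e$ is uniformly small as $b\to\infty$. Otherwise $r_f$ is. So $\Phi$ tends to the same maximum as before, and the ratios agree again.

Hence $w'$ is a multiple of $w$. Since $h(y)=h(y')$, we get $w'=w$, and so $H(y,\cdot)=H(y',\cdot)$.

Finally, let $\hat y_i^c$ be the distance from $i$ to $c$ with link lengths $w$. Then $y\le\hat y$ and $\Delta(\hat y)\le w$. It follows that $\hat y\cdot\lambda^*\le h(\hat y)\le1=y\cdot\lambda^*$. So $y=\hat y$ on $S$, and likewise $y'=\hat y$ on $S$. ∎

In Lemmas 7 and 8 we assume a single bottleneck and fix $M\ge M_0$. We let $\epsilon\to0$, with $J=J(\epsilon)$ satisfying $\alpha_J=o(\epsilon)$. The $o(\cdot)$ terms may depend on $M$. Put
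$$f(x)=h(x)-x\cdot\lambda^*\ge0,\qquad Y=\{x\in\mathcal X:\ f(x)=0\},\qquad h_0=1/(v\cdot y^*).$$

If $x\ge0$ and $v\cdot x=1$, truncating $x$ at $1/v_{\min}$ gives a point of $\mathcal X$. This leaves the coordinates in $S$ unchanged and does not increase $h$. In particular, the compact convex set $Y$ is nonempty.

Every $y\in Y$ is $h_0$ times a bottleneck price. Consequently
$$\zeta^*=y\cdot A-(1-\chi)H(y,\gamma)$$
is almost surely the same for all $y\in Y$, and its mean is $-(\epsilon-\theta)h_0$. Define
$$\xi=\zeta-\zeta^*,\qquad \ell_y=y\cdot g-\zeta^*=(1-\chi)H(y,\gamma)-y\cdot\mu\ge0.$$
Then (2) becomes
$$\tfrac K2\big(|x(t+1)-y|^2-|x(t)-y|^2\big)+\ell_y(t)\le\xi(t),\qquad y\in Y. \tag{12}$$

**Lemma 7.** *We have $\psi_J=(1+o(1))\epsilon h_0$. For every $\delta>0$ there is $\kappa>0$ such that, for small $\epsilon$ and in good epochs,*
$$\mathbb E[\xi(t)\mid\mathcal F_t]\le\begin{cases}C_2/K&\text{always},\\-\kappa&\text{if }\operatorname{dist}(x(t),Y)>\delta.\end{cases}$$

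*Proof.* Evaluating the margin at a point of $Y$ gives $\psi_J\le\epsilon h_0$. For the lower bound, let
$$\varphi=\min_{\mathcal X}\,[(1-\alpha_J)h(x)-x\cdot\lambda]=\min_{\mathcal X}\,[(1-\epsilon)f(x)+(\epsilon-\alpha_J)h(x)].$$
The minimizers approach $Y$ as $\epsilon\to0$, so $\varphi\ge(1-o(1))\epsilon h_0$. By the truncation remark, $\lambda+\varphi v\in(1-\alpha_J)\Lambda\subseteq\Lambda_J$. Hence $\psi_J\ge\varphi$. In good epochs, $K$ is therefore of order $M^3/\epsilon$ and $\theta$ is of order $\epsilon/M$.

Away from $Y$ we use the random action. Let $f_\delta>0$ be a lower bound for $f$ on $\{\operatorname{dist}(x,Y)\ge\delta\}$. Let $\omega(\gamma)$ be the largest change in $W(x,a,\gamma)$, over all $x\in\mathcal X$ and all $a$, when the powers move by at most $\delta'$. By dominated convergence, $\mathbb E\omega\le f_\delta/2$ for small $\delta'$.

Given $\gamma$, with probability at least some $\beta>0$ the action $a'$ has the links of a maximizer and powers within $\delta'$ of it. Therefore
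$$\tilde h(x)\ge(1-\beta)h_{\mathcal C}(x)+\beta\,(h(x)-\mathbb E\omega)\ge x\cdot\lambda+\beta f_\delta/2$$
whenever $\operatorname{dist}(x,Y)>\delta$. Here we used $\psi(\mathcal C)\ge0$. Since $\theta$, $1/K$ and $\mathbb E\zeta^*$ tend to zero, (6) gives the second bound with $\kappa=\beta f_\delta/4$.

For the first bound, it now suffices to consider $\operatorname{dist}(x,Y)\le M^{-2}$. There $x\cdot\lambda\le h_0+CM^{-2}$. For small $\epsilon$ we also have $(1-\theta)\psi(\mathcal C)\ge\epsilon h_0-C/K$. So
$$\mathbb E[\zeta\mid\mathcal F_t]\le-(1-\theta)\psi(\mathcal C)+\theta\,x\cdot\lambda+C/K\le\mathbb E\zeta^*+C\theta M^{-2}+C/K.$$
Finally, $\theta M^{-2}\le C/K$. ∎

The prices need not converge, because they can wander along $Y$. The next lemma shows that this wandering is too slow to build up a significant backlog.

**Lemma 8.** *We have $\langle\zeta^2\rangle\le h_0^2\nu+o(1)$ and $\epsilon\langle R\rangle\le C/M+o(1)$.*

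*Proof.* *Step 1: the prices stay near $Y$.* Let $U=\frac K2\operatorname{dist}(x,Y)^2$, so that $U\le CK$. By (12), $U(t+1)-U(t)\le\xi(t)$.

Fix $\delta>0$, and consider the $T=\lceil K^{3/2}\rceil$ slots before $t$. By the martingale bound in $L^{16}$, the martingale part of $\sum\xi$ oscillates by at most $\delta^2K$ on this window, except with probability $O(K^{-4})$. Work on this event.

The distance cannot exceed $\delta$ throughout the window. Otherwise Lemma 7 would give $U(t)\le CK-\kappa T+\delta^2K<0$. Starting from the last slot at which the distance is at most $\delta$, we get
$$U(t)\le\tfrac12\delta^2K+C_2/K+\delta^2K\le2\delta^2K.$$
So $\operatorname{dist}(x(t),Y)\le2\delta$.

Let $e(t)$ be the largest value of $\operatorname{dist}(x(s),Y)$ over $t-K^3\le s\le t$ in the current epoch. A union bound gives $\mathbb P(e(t)>2\delta)=O(1/K)$ after the first $2K^3$ slots. Since $\delta$ is arbitrary, $\langle e^2\rangle=o(1)$.

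*Step 2: motion along $Y$ wastes service.* Fix $y^\circ$ in the relative interior of $Y$, and write $\ell=\ell_{y^\circ}$. Summing (12) gives $\langle\ell\rangle\le C/K$. Hence $\langle\ell^2\rangle\le(\langle\ell\rangle\langle\ell^3\rangle)^{1/2}=o(1)$.

Let $P$ be the orthogonal projection on the span of $Y-Y$. There is $r_0>0$ such that $y^\circ\pm r_0u\in Y$ for every unit vector $u$ in this span. Then $\ell\pm r_0\,u\cdot g=\ell_{y^\circ\pm r_0u}\ge0$, so
$$|Pg|\le\ell/r_0. \tag{13}$$
Let $y(t)$ be the point of $Y$ nearest to $x(t)$. We have
$$\xi=(x-y)\cdot g+(y-y^\circ)\cdot g+\ell+|g|^2/(2K).$$
By Step 1 and (13), $\langle\xi^2\rangle=o(1)$. Since $\mathbb E(\zeta^*)^2=h_0^2\nu+o(1)$, the first claim follows.

*Step 3: two bounds on the displacement.* In the definition of $R(t)$, only $s\ge t-K^3$ matter, because $\eta K^3$ is much larger than $K$.

Vectors in $Y-Y$ vanish on $S$. By Lemma 2, it follows that $KP(x(t)-x(s))=\sum_{u=s}^{t-1}Pg(u)$. The component of $x(t)-x(s)$ orthogonal to $Y-Y$ has norm at most $2e(t)$. So (13) gives
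$$R(t)\le2C_1Ke(t)+V(t),\qquad V:=L[C_1\ell/r_0-\eta]. \tag{14}$$
Since $V(t+1)\le V(t)+C_1\ell(t)/r_0-\eta\mathbf 1\{V(t+1)>0\}$, summation gives
$$\langle\mathbf 1\{V>0\}\rangle\le C/(K\eta). \tag{15}$$

Next let $Z=L[\xi-2C_2/K]$. By Lemma 7, (9) and Step 2, $\langle Z\rangle=o(K)$. Summing (12) from $s$ to $t$, with $y=y(s)$, gives
$$K|x(t)-x(s)|\le2Ke(t)+\sqrt{2KZ(t)}+2\sqrt{C_2(t-s)}.$$
Multiplying by $C_1$, subtracting $\eta(t-s)$ and maximizing over $s$ yields
$$R(t)\le C\big(Ke(t)+\sqrt{KZ(t)}\big)+C/\eta. \tag{16}$$

Use (14) when $V(t)=0$, and (16) otherwise. With (15),
$$\langle R\rangle\le o(K)+\frac{C}{K\eta^2}\le\frac{o(1)+C/M}{\epsilon}.\qquad∎$$

**Theorem 2.** *Let $\lambda^*$ have a single bottleneck, and let $\epsilon\to0$.*

*(a) Choose $D_k\in(0,\infty)$ for $k\in S$, and put $v_k=\lambda_k^*D_k$ and $\Theta=\sum_k\pi_kD_k$. If $M\ge M_0$ and $\alpha_J=o(\epsilon)$, then Algorithm 1 satisfies, for all $k\in S$,*
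$$\limsup_{\epsilon\to0}\ \epsilon\bar D_k\le\frac{\nu D_k}{2\Theta}+\frac CM.$$

*(b) Every policy, including a centralized one that knows the future, satisfies*
$$\liminf_{\epsilon\to0}\ \epsilon\sum_k\pi_k\bar D_k\ge\frac\nu2.$$

*Proof.* (a) Here $h_0=1/\Theta$. By (6), (9) and Lemmas 7 and 8,
$$\epsilon\langle L[\zeta]\rangle\le\frac{h_0\nu}2+\frac CM+o(1).$$
Traffic of session $k$ is either in the own stack of queue $k$ or in some transit stack. So $Q_k\le q_k+\sum_lq^{\rm tr}_l$. Apply Lemmas 4 and 8, and divide by $(1-\epsilon)\lambda_k^*$.

(b) Give each unit of session-$k$ traffic in queue $l$ the weight $\min(y_k^*,y_l^*)$. Let $w(t)$ be the total weight, so that $w\le\sum_ky_k^*Q_k$. Moving a unit across link $ij$ lowers its weight by at most $\Delta_{ij}(y^*)$. Hence, on every sample path,
$$w(t+1)\ge(w(t)+X(t))^+,\qquad X=y^*\cdot A-H(y^*,\gamma).$$
The $X(t)$ are i.i.d. with mean $-\epsilon$. So $\bar w\ge\mathbb Ew_\infty$, where $w_\infty$ is the stationary solution of the same recursion with equality.

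Take $X$ independent of $w_\infty$, and put $I=(w_\infty+X)^-\le|X|$. Equating first and second moments in the recursion gives
$$\mathbb EI=\epsilon,\qquad 2\epsilon\,\mathbb Ew_\infty=\mathbb EX^2-\mathbb EI^2.$$
Now $\mathbb EI^2\le(\epsilon\,\mathbb E|X|^3)^{1/2}\to0$ and $\mathbb EX^2\to\nu$. Since $\sum_ky^*_k\bar Q_k=(1-\epsilon)\sum_k\pi_k\bar D_k$, the claim follows. ∎

We can now express the result as an admissible fraction $\rho$, which is the form of the theorem in [1]. A session with no mean delay target has $D_k=\infty$, and we set $0\cdot\infty=0$.

**Theorem 3.** *Let $\lambda^*$ have a single bottleneck. Fix $D_k\in(0,\infty]$ for $k\in S$, and put $\Theta=\sum_k\pi_kD_k$. For every $\delta>0$ there are $v$ and $M$ such that the following holds for all large $D$ and every $J$ with $\alpha_J\le D^{-2}$.*

*(a) At every load $\rho$ with*
$$\delta\le\rho\le1-\frac1D\Big(\frac\nu{2\Theta}+\delta\Big),$$
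*Algorithm 1 is stable, achieves $\bar D_k\le D\,D_k$ for all $k\in S$, and satisfies the deadline bound of Theorem 1.*

*(b) No policy achieves these mean delays at a load $\rho$ with*
$$1-\frac1D\Big(\frac\nu{2\Theta}-\delta\Big)\le\rho<1.$$

*Proof.* Part (b) follows from Theorem 2(b).

For (a), replace the infinite $D_k$ by finite values so large that $\nu/(2\Theta)$ rises by less than $\delta/2$. Write $\Theta'$ for the new sum, and take $v_k=\lambda_k^*D_k$. By Theorem 2(a), there are $M$ and $\epsilon_0>0$ such that
$$\epsilon\bar D_k\le D_k\Big(\frac{\nu}{2\Theta'}+\frac\delta2\Big)\qquad\text{whenever }\epsilon\le\epsilon_0\text{ and }\alpha_J\le\epsilon_0\epsilon.$$
In the stated range $\epsilon\ge\delta/D$, so $\alpha_J\le\epsilon_0\epsilon$ for large $D$. This settles all loads with $\epsilon\le\epsilon_0$.

For $\delta\le\rho\le1-\epsilon_0$ and large $D$, we have $\lambda\in(1-\epsilon_0/2)\Lambda_J$. Theorem 1 then bounds the mean delays by a constant independent of $D$. The deadline bound holds in both ranges by Theorem 1. ∎

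## V. Comparison and Limitations

The algorithm of [1] chooses between two candidates, both fixed before the current gains are seen. By Lemma 1(b), every vector $\lambda$ that it stabilizes lies in $\Lambda_{2(n+1)}$, whatever the i.i.d. channel law. So Algorithm 1 with $J=2(n+1)$ stabilizes $\rho\lambda$ for every $\rho<1$, and adds a deadline guarantee. For fixed gains, $J=n+1$ already gives the whole capacity region.

The list must in general grow with the number of channel states. Suppose $B$ nodes send to one receiver, and in each slot exactly one uniformly chosen link is usable. Then $J$ candidates support at most a fraction $J/B$ of the capacity. In particular, two candidates per slot cannot approach capacity under general fast fading.

The simulations in [1] suggest that QoS demands shrink the stability region. Our theorems separate the two kinds of demand.

- A deadline guarantee with ratio $r$ costs no capacity once $d\ge(C/(\lambda_kr))^2$.
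- Under a single bottleneck, mean delay targets cost the fraction $\nu/(2D\Theta)+o(1/D)$. For example, fixed gains, independent Poisson arrivals and a common target $D$ give
$$\rho^*=1-\frac1{2D}\sum_k\frac{\pi_k^2}{\lambda_k^*}+o(1/D).$$
- If some session with $\pi_k>0$ has no mean delay target, then $\Theta=\infty$ and the cost is $o(1/D)$.

The results have limits. All guarantees are long-run averages. The time needed to learn a good list, the constants, and the threshold on $D$ may be exponential in $N$ or worse. For continuous fading, Lemma 1(c) guarantees $\alpha_J\le D^{-2}$ only with a list of length $O(D^N)$. To set $v$ in Theorems 2 and 3, each source must know its own rate up to a common factor. We report no simulations.

## VI. Conclusions and Future Work

We replaced the fraction $\rho$ of [1] by an arbitrary $\rho<1$. This holds on the whole capacity region for finite-state channels, and on $\Lambda_J$ in general, together with a deadline guarantee that is uniform near capacity. Under a single bottleneck we found the first-order cost of mean delay guarantees, and showed that distributed control with a long enough list adds nothing to it.

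Three questions remain open here: the exact mean delay region with several bottlenecks, whether the exponent $1/2$ in the deadline bound can be improved, and the extension to inexact gossip and to channels with memory.
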